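\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\TT{\mathbb{T}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\MM{\mathcal{M}_1}
\newcommand\FF{\mathcal{F}}
\newcommand\Xb{\overline{X}}
\newcommand\jp[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Large deviations for biorthogonal ensembles: a necessary and sufficient condition, and limit measures of infinite energy.}
\author{Claude}
\date{Autonomous unpublished manuscript}

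\begin{document}
\maketitle

\begin{abstract}
We study biorthogonal ensembles on $(0,\infty)$ with interaction $\prod_{i<j}|x_i-x_j||g(x_i)-g(x_j)|$, where $g$ is $C^1$ with $g'>0$ and the potential $V$ is continuous. We assume that the partition functions are finite and impose no growth condition. The empirical measures then satisfy a large deviations principle with speed $n^2$ and good rate function if and only if their means are tight. Tightness is automatic when $V'$ is polynomially bounded at $0$ and at $\infty$. The principle can hold although the energy functional is unbounded from below. In that case the limit measure has infinite energy, and the rate function is a renormalized energy which we identify. These results follow from a theorem for several increasing interaction functions and varying potentials, in which local regularity and convergence are only required outside a closed polar set.
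\end{abstract}

\section{Introduction and results}

This paper replaces the growth assumptions in the large deviations principle (LDP) of Butez \cite{butez} by a necessary and sufficient condition. The model of \cite{butez} is the probability density
\begin{equation}\label{halfline}
\frac1{Z_n}\prod_{i<j}|x_i-x_j|\,|g(x_i)-g(x_j)|\prod_{i=1}^n x_i^{b-1}e^{-nV(x_i)}
\end{equation}
on $(0,\infty)^n$, where $b>0$ and $g$ is $C^1$ with $g'>0$. One studies the empirical measure $\mu_n=\frac1n\sum_i\delta_{x_i}$. Such ensembles go back to Muttalib \cite{muttalib} and Borodin \cite{borodin}. Cheliotis \cite{cheliotis} showed that $g=\log$, $V(x)=x$, $b=1$ gives the eigenvalues of $\frac1nT_nT_n^*$, with $T_n$ triangular and with i.i.d.\ standard complex Gaussian entries. In that case $\mu_n$ converges to the Dykema--Haagerup distribution \cite{dykema}.

Following the work of Ben Arous and Guionnet \cite{bag} on log-gases, an LDP was obtained by Eichelsbacher, Sommerauer and Stolz \cite{ess} when $g$ is an integer power, by Bloom, Levenberg, Totik and Wielonsky \cite{bltw} when $g$ is holomorphic, and in \cite{butez} when $g$ is $C^1$. For the usual log-gas, Hardy \cite{hardy} reached weakly confining potentials, see also \cite{blw}. Recently Wang and Zeng \cite{wangzeng} allowed varying potentials with singular one-particle weights, provided that the limit potential is lower semi-continuous and confining. General interactions are treated in \cite{cgz,dlr,berman,gz}. For pair interactions, these works estimate the non-normalized measures and $Z_n$ separately, and the rate function is an energy minus its finite infimum.

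This scheme does not cover all the ensembles \eqref{halfline}. Write $\jp t=\sqrt{1+t^2}$. The lower bound on the pair energy used in \cite{butez} requires $V-\log\jp x-\log\jp{g}$ to be bounded from below, and this already fails at the origin for $g=\log$. We will also give ensembles which satisfy all the hypotheses of \cite[Theorem 1.2]{butez}, whose energy has infimum $-\infty$, and for which $n^{-2}\log Z_n\to+\infty$. They still satisfy an LDP, with a different rate function.

We work with a more general model. Let $X\subset\RR$ be an open interval. Let $g_1(x)=x$ and $g_2,\dots,g_p$ be continuous strictly increasing functions on $X$, where $p\ge1$, and let $\beta_1,\dots,\beta_p>0$. Given Borel functions $V_n:X\to(-\infty,\infty]$, we consider the density
\begin{equation}\label{gas}
\frac1{Z_n}\prod_{i<j}\prod_{r=1}^p|g_r(x_i)-g_r(x_j)|^{\beta_r}\prod_{i=1}^ne^{-nV_n(x_i)}
\end{equation}
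on $X^n$. Let $\Xb$ be the closure of $X$ in $[-\infty,\infty]$. If every $g_r$ maps $X$ onto $\RR$, we identify $-\infty$ with $+\infty$. The maps $\theta_r=\arctan g_r$ extend continuously from $\Xb$ to $\TT=\RR/\pi\mathbb Z$, and at least one of these extensions is injective. Spaces $\MM(\cdot)$ of probability measures carry the weak topology. All LDPs have speed $n^2$, and rate functions are lower semi-continuous.

\begin{definition}[Energies]
For $x,y\in\Xb$ and measures $\alpha,\eta$ on $\Xb$, we set
\begin{gather*}
k(x,y)=-\sum_{r=1}^p\beta_r\log|\sin(\theta_r(x)-\theta_r(y))|,\\
U^\eta(x)=\int k(x,y)\,d\eta(y),\qquad k(\alpha,\eta)=\int U^\eta\,d\alpha .
\end{gather*}
A positive measure $\alpha$ has finite energy if $k(\alpha,\alpha)<\infty$. A closed set is polar if it carries no probability measure of finite energy. For a signed measure $\sigma$ on $\Xb$ with total mass zero, we set
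\[
D(\sigma)=\sum_{r=1}^p\beta_r\iint_{v<w}\frac{\sigma(\{v<g_r<w\})^2}{(w-v)^2}\,dv\,dw\in[0,\infty],
\]
where $g_r$ is extended to $\Xb$ by its limits.
\end{definition}

The kernel $k:\Xb^2\to[0,\infty]$ is continuous, and it is infinite exactly on the diagonal. We will see that $D(\sigma)=k(\sigma,\sigma)$ when $|\sigma|$ has finite energy. However, $D(\mu-\nu)$ also makes sense when $\mu$ and $\nu$ have infinite energy.

Fix a closed set $S\subset\Xb$ containing $\Xb\setminus X$, and let $\Omega=\Xb\setminus S$. Our assumptions are the following.
\begin{itemize}
\item[(H1)] $S$ is polar.
\item[(H2)] For every compact $K\subset\Omega$, there are $C,\kappa>0$ such that $|x-y|^\kappa\le C|g_r(x)-g_r(y)|$ for all $x,y\in K$ and all $r$.
\item[(H3)] $V_n$ converges uniformly on compact subsets of $\Omega$ to a continuous function $V:\Omega\to\RR$, and $0<Z_n<\infty$ for large $n$.
\end{itemize}
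Put
\[
W=V-\sum_r\beta_r\log\jp{g_r},\qquad W_n=V_n-\frac{n-1}n\sum_r\beta_r\log\jp{g_r}.
\]
Since $|v-w|=\jp v\jp w|\sin(\arctan v-\arctan w)|$, the density \eqref{gas} equals
\begin{equation}\label{gask}
\frac1{Z_n}\exp\Big(-\sum_{i<j}k(x_i,x_j)-n\sum_iW_n(x_i)\Big).
\end{equation}

\begin{definition}[Equilibrium measures]
Let $\FF$ be the set of $\mu\in\MM(\Xb)$ whose restriction to every compact subset of $\Omega$ has finite energy. Write $\mu\sim\nu$ if $\mu,\nu\in\FF$ and $\mu-\nu$ has compact support in $\Omega$. We call $\nu\in\FF$ an equilibrium measure if
\begin{equation}\label{EL}
\int(U^\nu+W)\,d(\mu-\nu)\ge0\qquad\text{for all }\mu\sim\nu .
\end{equation}
\end{definition}

Let $\nu$ be an equilibrium measure with $\nu(\Omega)>0$. We check in Section \ref{energy} that there is a constant $c$ such that $\zeta_\nu=U^\nu+W-c$ satisfies, on $\Omega$,
\begin{equation}\label{frostman}
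\zeta_\nu=0\quad\nu\text{-a.e.},\qquad\quad\zeta_\nu\ge0\quad\mu\text{-a.e. for every }\mu\in\FF .
\end{equation}
If $\nu(\Omega)=0$ we put $\zeta_\nu=0$. The renormalized energy is
\[
J_\nu(\mu)=\begin{cases}\displaystyle\frac12D(\mu-\nu)+\int_\Omega\zeta_\nu\,d\mu&\text{if }\mu\in\FF\text{ and }\mu|_S=\nu|_S,\\[2mm]+\infty&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Large deviations principle]\label{LDP}
Assume (H1)--(H3). The sequence $(\mu_n)$ satisfies an LDP in $\MM(\Xb)$ if and only if all the limit points of $(\EE\mu_n)$ in $\MM(\Xb)$ have the same restriction to $S$.

In this case, exactly one equilibrium measure $\nu$ has this restriction to $S$, and $\mu_n\to\nu$ almost surely. The rate function is $J_\nu$. It is good, and strictly convex where it is finite.

In particular, when $\Omega=X$, the sequence $(\mu_n)$ satisfies an LDP in $\MM(X)$ with a good rate function if and only if $(\EE\mu_n)$ is tight in $X$.
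\end{theorem}

\begin{remark}[On the assumptions]
Near $S$, and in particular near the ends of $X$, nothing is required of $V_n$ except that \eqref{gas} be defined. The set $S$ is polar if it is countable, or if $g_r(S\cap X)$ has zero logarithmic capacity for some $r$. Assumption (H2) holds if the $g_r$ are $C^1$ with positive derivative on $\Omega$. The case $p=1$ is that of $\beta$-ensembles.
\end{remark}

We next decide when $J_\nu$ has the classical form. Define
\[
I(\mu)=\frac12k(\mu,\mu)+\int W\,d\mu
\]
if $\mu$ has finite energy (so that $\mu(S)=0$) and $W\in L^1(\mu)$, and $I(\mu)=+\infty$ otherwise. Let $\mathcal E(\mu)=-\iint\log|x-y|\,d\mu(x)d\mu(y)$. When $V$ and the $\log\jp{g_r}$ are $\mu$-integrable, $I(\mu)$ is the usual quantity $\frac12\sum_r\beta_r\mathcal E((g_r)_*\mu)+\int V\,d\mu$.

\begin{theorem}[Form of the rate function]\label{form}
Assume (H1)--(H3), and assume that no limit point of $(\EE\mu_n)$ charges $S$. Let $\nu$ be the limit of $(\mu_n)$.
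\begin{enumerate}
\item If $\inf I>-\infty$, then $J_\nu=I-\inf I$.
\item If $\inf I=-\infty$, then $n^{-2}\log Z_n\to+\infty$, and every $\mu$ with $J_\nu(\mu)<\infty$ has infinite energy. In particular $\nu$ has infinite energy.
\end{enumerate}
\end{theorem}

The condition in Theorem \ref{LDP} only involves the law of one particle. It can be checked with the following criterion.

\begin{proposition}[No mass at a point]\label{criterion}
Assume (H2), (H3) and $\Omega\ne\emptyset$, and let $z\in S$. Suppose that for every $\varepsilon>0$ there are a neighborhood $O$ of $z$ and a constant $C$ such that
\[
\int_{O\cap X}e^{-n(W_n(x)+\varepsilon k(x,z))}\,dx\le e^{Cn}\qquad\text{for large }n.
\]
Then no limit point of $(\EE\mu_n)$ has an atom at $z$.
\end{proposition}

Our proof of Theorem \ref{LDP} never estimates $Z_n$. We extract a subsequence which satisfies an LDP, and we identify its rate function by comparing probabilities with one another. Several ingredients have earlier sources. The compactification is the one used by Hardy \cite{hardy}. We regularize by convolution as in \cite{hiaipetz,butez}, and we apply Jensen's inequality to independent samples as in \cite{dlr,berman,gz}. Superposing two ensembles and keeping every second point is an operation studied by Forrester and Rains \cite{fr}. Exchanging parts of two independent samples is a known way of proving uniqueness for Gibbs measures, see \cite{sheffield}. Lemma \ref{polar} is the analogue of a known property of Sobolev spaces \cite{bb}, and Lemma \ref{truncation} uses the contractions of Beurling and Deny \cite{bd}. Our results are one-dimensional: they do not contain the statements of the works cited above on higher dimensions, general reference measures or varying temperatures.

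We now return to \eqref{halfline}. Here $X=\Omega=(0,\infty)$, $S=\{0,\infty\}$ and $W=V-\log\jp x-\log\jp g$.

\begin{corollary}[Biorthogonal ensembles on the half-line]\label{main}
Let $b>0$, let $g$ be $C^1$ on $(0,\infty)$ with $g'>0$, and let $V$ be continuous on $(0,\infty)$. Assume that $Z_n<\infty$ in \eqref{halfline} for large $n$. Then $(\mu_n)$ satisfies an LDP in $\MM((0,\infty))$ with a good rate function if and only if $(\EE\mu_n)$ is tight in $(0,\infty)$. The rate function is then $J_\nu$, where $\nu$ is the only equilibrium measure carried by $(0,\infty)$.

Tightness holds as soon as, at each end $z\in\{0,\infty\}$, one of the following is true.
\begin{itemize}
\item[(a)] $\displaystyle\liminf_{x\to z}\frac{W(x)}{|\log x|+\log\jp{g(x)}}\ge0$.
\item[(b)] There is $\kappa\ge2$ such that, for $x$ near $z$, we have $V(y)\le V(x)+\kappa$ whenever $|y-x|\le(x+x^{-1}+e^{V(x)})^{-\kappa}$.
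\end{itemize}
\end{corollary}

Condition (a) holds when $W$ is bounded from below, which includes the weakly confining case. Condition (b) is a mild regularity condition which does not involve $g$. It holds if $V$ is bounded near $z$, or if $V$ is differentiable and $|V'|$ is bounded by a power of $x+x^{-1}$ near $z$. For such potentials, \emph{the LDP holds whenever the ensemble is defined for large $n$}. By the contraction principle it also holds in $\MM([0,\infty))$.

\begin{corollary}[Interactions which are singular at the origin]\label{examples}
Consider \eqref{halfline} with $V(x)=x$ and $b>0$.
\begin{enumerate}
\item For $g=\log$, the LDP holds with rate function $I-\inf I$. Here
\[
I(\mu)=\frac12\mathcal E(\mu)+\frac12\mathcal E(\log_*\mu)+\int x\,d\mu
\]
if $\int x\,d\mu$ and $\mathcal E(\mu)$ are finite, and $I(\mu)=\infty$ otherwise. The unique minimizer is the Dykema--Haagerup distribution.
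\item Let $0<\gamma<1$. Let $g$ be $C^1$ with $g'>0$, equal to $-\exp(|\log x|^\gamma)$ near $0$ and to $x$ near $\infty$. Then the LDP holds with rate function $J_\nu$. If $\gamma<1/2$, then $J_\nu=I-\inf I$. If $\gamma\ge1/2$, then $\inf I=-\infty$ and $\nu$ has infinite energy.
\end{enumerate}
\end{corollary}

The first statement is due to \cite{butez}, and we only supply the control at the origin. The second shows that the formula $I-\inf I$ cannot hold for all the functions $g$ allowed there. Our last result shows that neither the condition on $(\EE\mu_n)$ nor (H1) can be removed.

\begin{proposition}[Sharpness]\label{sharp}\leavevmode
\begin{enumerate}
\item For all $b$ and $g$ as in Corollary \ref{main}, there is a continuous $V$ on $(0,\infty)$ such that $Z_n<\infty$ for all $n$, and both $\delta_0$ and $\delta_\infty$ are limit points of $(\EE\mu_n)$.
\item Suppose that the inequality in (H2) holds on every compact subset of $X$. Let $S\neq\Xb$ be any closed non-polar set containing $\Xb\setminus X$. Then there are potentials $V_n$ satisfying (H3) such that $\mu_n$ converges in probability to a deterministic measure with compact support in $\Omega$, but satisfies no LDP in $\MM(\Xb)$.
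\end{enumerate}
\end{proposition}

The two theorems are proved in Section \ref{proofs}, and the other statements in Section \ref{others}.

\section{Proof of the large deviations principle.}\label{proofs}

The space $\MM(\Xb)$ is compact and metrizable. Hence every subsequence of $(\mu_n)$ has a further subsequence which satisfies an LDP with a good rate function \cite[Lemma 4.1.23]{dz}. We call such a function a \emph{limit rate function}. If there is only one, the whole sequence satisfies the LDP. We determine the limit rate functions $J$ in four steps.

\medskip\noindent
Step 1: Properties of the energy, and uniqueness of equilibrium measures.\\
Step 2: All the measures where $J$ is finite agree on $S$.\\
Step 3: Variation of $J$ under a modification with compact support in $\Omega$.\\
Step 4: Identification of $J$.

\subsection{Study of the energy.}\label{energy}

For $1\le r\le p$, $s\in\TT$ and $0<l<\pi/2$, we call $A=\theta_r^{-1}((s,s+l))\subset\Xb$ an \emph{arc}. We equip the parameters $(r,s,l)$ with the measure $d\Lambda=\beta_r\,ds\,dl/\sin^2l$. The trace of an arc on $X$ is an interval or the complement of an interval. A given finite measure does not charge the boundary of $\Lambda$-almost any arc.

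If two points of $\TT$ are at distance $t\le\pi/2$, the set of $s$ such that both lie in $(s,s+l)$ has length $(l-t)^+$. Integration by parts gives $\int_t^{\pi/2}(l-t)\sin^{-2}l\,dl=-\log\sin t$. Hence $k(x,y)=\int1_A(x)1_A(y)\,d\Lambda$. We obtain
\begin{equation}\label{crofton}
k(\alpha,\eta)=\int\alpha(A)\eta(A)\,d\Lambda,\qquad D(\sigma)=\int\sigma(A)^2\,d\Lambda .
\end{equation}
The first formula holds for positive measures, and for signed measures with $k(|\alpha|,|\eta|)<\infty$. For the second, substitute $v=\tan s$, $w=\tan s'$ in the definition of $D$, and pass to the complementary arc when $s'-s>\pi/2$, using that $\sigma$ has mass zero.

In particular $k$ satisfies the Cauchy--Schwarz inequality on positive measures. Also, $D(\sigma)=0$ implies $\sigma=0$. Indeed, $(\theta_r)_*\sigma$ then vanishes on almost all short intervals of $\TT$, so it is zero, and one of the $\theta_r$ is injective.

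By (H2), for every compact $K\subset\Omega$,
\begin{equation}\label{local}
\beta_1\log^+\frac1{|x-y|}\le k(x,y)\le C_K\Big(1+\log^+\frac1{|x-y|}\Big),\qquad x,y\in K.
\end{equation}
Moreover $k$ is bounded away from the diagonal. We deduce two facts.
\begin{itemize}
\item If $\mu,\mu'\in\FF$, then $U^\mu$ is $\mu'$-integrable on compact subsets of $\Omega$, and every probability measure dominated by a multiple of $\mu+\mu'$ is in $\FF$. This follows from Cauchy--Schwarz. In particular \eqref{EL} makes sense.
\item If $\alpha$ has a bounded density and compact support in $\Omega$, then $U^\alpha$ is finite and continuous on $\Xb$. Indeed, it is the uniform limit of the potentials for the kernels $k\wedge M$ as $M\to\infty$.
\end{itemize}

Let us check \eqref{frostman}. Let $\mu\in\FF$, and let $E,E'$ be relatively compact Borel subsets of $\Omega$ with $\nu(E)>0$ and $\mu(E')>0$. Apply \eqref{EL} to the measure $\nu-\nu|_E+\frac{\nu(E)}{\mu(E')}\mu|_{E'}$. It shows that the $\nu$-average of $U^\nu+W$ on $E$ is at most its $\mu$-average on $E'$. So, on $\Omega$, the $\nu$-essential supremum of $U^\nu+W$ is at most its $\mu$-essential infimum. Taking $\mu=\nu$ shows that this function is $\nu$-a.e.\ equal to a finite constant $c$, and \eqref{frostman} follows.

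For positive measures $\eta$ and $\alpha$, with $\alpha$ compactly supported in $\Omega$, set
\[
e_\eta(\alpha)=\frac12k(\alpha,\alpha)+k(\alpha,\eta)+\int W\,d\alpha\in(-\infty,\infty].
\]

\begin{lemma}\label{mollify}
Suppose that $\mu=\eta+\alpha\in\FF$. Let $\alpha^\varepsilon$ be the convolution of $\alpha$ with the uniform law on $[-\varepsilon,\varepsilon]$. Then $e_\eta(\alpha^\varepsilon)\to e_\eta(\alpha)$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Let $K\subset\Omega$ be a compact neighborhood of the support of $\alpha$. The terms involving $W$ and $\eta|_{\Xb\setminus K}$ converge by continuity. So do the other terms if $k$ is replaced by $k\wedge M$. It remains to bound the contribution of $(k-M)^+$ on $K^2$, uniformly in small $\varepsilon$.

For $0<\delta<1$, let
\[
\ell_\delta(x,y)=\log^+\frac\delta{|x-y|}=\frac{(\delta-|x-y|)^+}\delta+\int_0^\delta(l-|x-y|)^+\frac{dl}{l^2}.
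\]
By \eqref{local}, $(k-M)^+\le C_K\ell_\delta$ on $K^2$ when $M=C_K(1+\log(1/\delta))$. Since $(l-|x-y|)^+=\int1_{[s,s+l]}(x)1_{[s,s+l]}(y)\,ds$, the kernel $\ell_\delta$ satisfies Cauchy--Schwarz. It is also translation invariant. Hence $\ell_\delta(\alpha^\varepsilon,\alpha^\varepsilon)$ and $\ell_\delta(\alpha^\varepsilon,\eta|_K)$ are at most $\ell_\delta(\mu|_K,\mu|_K)$. This tends to $0$ with $\delta$, by \eqref{local} and dominated convergence.
\end{proof}

\begin{lemma}\label{polar}
If $\sigma$ is a signed measure of mass zero with $D(\sigma)<\infty$, then $|\sigma|(S)=0$.
\end{lemma}

\begin{proof}
Suppose that $\sigma(\{x\})\neq0$, and choose $r$ with $\theta_r$ injective. All the arcs with this index $r$ and small $l$ which contain $x$ satisfy $|\sigma(A)|\ge|\sigma(\{x\})|/2$. They form a set of infinite $\Lambda$-measure, which contradicts \eqref{crofton}. So $m=|\sigma|$ has no atom.

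For $m$-almost every $x\in X$, we have $m(B)\le2|\sigma(B)|$ for all sufficiently short open intervals $B\ni x$. This is Lebesgue's differentiation theorem for $d\sigma/dm$, after a change of variable by the distribution function of $m$. Suppose that $m(S)>0$. Then there are $\delta>0$ and a compact $K\subset S\cap X$ with $m(K)>0$ such that this inequality holds for all open intervals of length less than $\delta$ which meet $K$. For some $l_0>0$, every arc with $l<l_0$ which meets $K$ is such an interval. Therefore
\[
k(m|_K,m|_K)=\int m(K\cap A)^2\,d\Lambda\le4D(\sigma)+m(K)^2\Lambda(l\ge l_0)<\infty .
\]
This contradicts (H1).
\end{proof}

The next lemma localizes a difference of two measures inside $\Omega$ without increasing it on any arc. The cutoff is applied to the values of the distribution function.

\begin{lemma}\label{truncation}
Let $\mu,\nu\in\FF$ with $\mu|_S=\nu|_S$, and let $\sigma=\mu-\nu$. There is a non-decreasing sequence of continuous functions $\chi_j:\Xb\to[0,1]$, compactly supported in $\Omega$, such that:
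\begin{enumerate}
\item $\sigma_j=\chi_j\sigma$ has mass zero, and $\chi_j\to1$ $|\sigma|$-almost everywhere;
\item for every arc $A$, the number $\sigma_j(A)$ lies between $0$ and $\sigma(A)$.
\end{enumerate}
Consequently $\nu+\sigma_j\sim\nu$, $\mu-\sigma_j\sim\mu$, and
\begin{equation}\label{markov}
k(\sigma-\sigma_j,\sigma_j)\ge0,\qquad D(\sigma_j)\to D(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Measures in $\FF$ have no atom in $\Omega$, so $\sigma$ has no atom. Its distribution function $u(x)=\sigma(X\cap(-\infty,x])$ is continuous on $\Xb$ and vanishes at the ends of $X$. The compact set $N=u(S)$ has Lebesgue measure zero. Indeed, $S\cap X$ is contained in open sets of arbitrarily small $|\sigma|$-measure, and $u$ maps an interval $B$ onto an interval of length at most $|\sigma|(B)$.

Put
\[
\psi_j(t)=\min\big(1,(j\operatorname{dist}(t,N)-1)^+\big),\qquad\phi_j(t)=\int_0^t\psi_j,\qquad\chi_j=\psi_j\circ u.
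\]
Then $\chi_j$ vanishes near $S$. By the chain rule for continuous functions of bounded variation, the distribution function of $\sigma_j$ is $\phi_j\circ u$. Hence $\sigma_j$ has mass zero. Since $N$ is negligible, $\phi_j(t)\to t$. So $(\lim_j\chi_j)\sigma$ has distribution function $u$, and therefore equals $\sigma$. This proves the first point.

For every arc there are $x,y\in\Xb$ such that $\sigma(A)=u(y)-u(x)$ and $\sigma_j(A)=\phi_j(u(y))-\phi_j(u(x))$. As $\phi_j$ is non-decreasing and $1$-Lipschitz, the second point follows.

Finally, $\nu+\sigma_j=(1-\chi_j)\nu+\chi_j\mu$ and $\mu-\sigma_j=(1-\chi_j)\mu+\chi_j\nu$ belong to $\FF$. We have $k(|\sigma|,|\sigma_j|)<\infty$, so the inequality in \eqref{markov} follows from \eqref{crofton} and the second point. The convergence follows from $D(\sigma_j)\le D(\sigma)$ and Fatou's lemma.
\end{proof}

\begin{lemma}\label{unique}
Two equilibrium measures $\mu,\nu$ with $\mu|_S=\nu|_S$ are equal.
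\end{lemma}

\begin{proof}
With the notation of Lemma \ref{truncation}, \eqref{EL} gives $\int(U^\nu+W)\,d\sigma_j\ge0$ and $\int(U^\mu+W)\,d\sigma_j\le0$. Subtracting, we get
\[
0\ge k(\sigma,\sigma_j)=k(\sigma-\sigma_j,\sigma_j)+D(\sigma_j)\ge D(\sigma_j).
\]
Hence $D(\sigma)=0$ and $\sigma=0$.
\end{proof}

\subsection{Comparison of two independent copies.}

From now on $J$ is a limit rate function, and $n\to\infty$ along the corresponding subsequence.

\begin{lemma}\label{exchange}
For all $\mu,\nu\in\MM(\Xb)$, we have $J(\mu)+J(\nu)\ge\frac14D(\mu-\nu)$.
\end{lemma}

\begin{proof}
Let $q$ be the density of the particles arranged in increasing order. For a configuration $x$, let $N_x(A)$ be its number of points in $A$. Then
\[
\sum_{i<j}k(x_i,x_j)=\int\binom{N_x(A)}2\,d\Lambda .
\]
Let $x,y$ be ordered configurations of $n$ points each, with all $2n$ points distinct. List these points in increasing order. Let $x'$ consist of those of odd rank and $y'$ of those of even rank. We have $|N_{x'}-N_{y'}|\le1$ on intervals and on their complements, hence on arcs.

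If non-negative integers satisfy $i+j=i'+j'$ and $|i'-j'|\le1$, then
\[
\binom i2+\binom j2-\binom{i'}2-\binom{j'}2=\frac{(i-j)^2-(i'-j')^2}4=\Big\lfloor\frac{(i-j)^2}4\Big\rfloor .
\]
The one-particle factors in \eqref{gask} have the same product for $(x,y)$ and for $(x',y')$. Therefore
\[
q(x)q(y)e^{Q(x,y)}=q(x')q(y'),\qquad Q(x,y)=\int\Big\lfloor\frac{(N_x(A)-N_y(A))^2}4\Big\rfloor d\Lambda .
\]
There are $\binom{2n}n$ ways to interleave $x$ and $y$. On each of the corresponding regions, $(x,y)\mapsto(x',y')$ is a fixed permutation of the coordinates. Hence
\begin{equation}\label{moment}
\iint e^{Q(x,y)}q(x)q(y)\,dx\,dy\le\binom{2n}n\le4^n .
\end{equation}

If $n\to\infty$ and the empirical measures of $x$ and $y$ tend to $\mu$ and $\nu$, then $(N_x(A)-N_y(A))/n\to(\mu-\nu)(A)$ for almost every arc. Fatou's lemma gives $\liminf n^{-2}Q\ge\frac14D(\mu-\nu)$. So for every $t<\frac14D(\mu-\nu)$ there are open neighborhoods $G$ of $\mu$ and $G'$ of $\nu$ such that, for large $n$, $Q\ge tn^2$ whenever the two empirical measures lie in $G$ and $G'$. By \eqref{moment},
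\[
\PP(\mu_n\in G)\,\PP(\mu_n\in G')\le4^ne^{-tn^2}.
\]
The large deviations lower bound gives $J(\mu)+J(\nu)\ge t$.
\end{proof}

\subsection{Local modifications.}

\begin{lemma}\label{surgery}
If $J(\mu)<\infty$, then $\mu\in\FF$. If $\mu+\sigma\sim\mu$, then
\begin{equation}\label{dlr}
J(\mu+\sigma)=J(\mu)+\int(U^\mu+W)\,d\sigma+\frac12D(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\eta+\alpha\in\MM(\Xb)$, where $\eta,\alpha\ge0$ and $\alpha$ has mass $a>0$ and compact support in $\Omega$. Let $\alpha'\ge0$ have mass $a$, a bounded density and compact support in $\Omega$. We first prove that
\begin{equation}\label{claim}
J(\eta+\alpha')+t\le J(\eta+\alpha)+e_\eta(\alpha')\qquad\text{for every real }t<e_\eta(\alpha).
\end{equation}
Fix a metric on $\Xb$, and let $d$ be the associated bounded Lipschitz distance on finite measures. Fix $\varepsilon>0$, a closed neighborhood $F$ of $\eta+\alpha'$, and a compact neighborhood $K\subset\Omega$ of the supports of $\alpha$ and $\alpha'$. Below, $\delta>0$ is small in terms of these data, and then $n$ is large.

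\medskip\noindent\textbf{First step: selection of the particles to be moved.}
Partition $\Xb$ into finitely many Borel sets $B_j$ of diameter less than $\delta$ with $\mu(\partial B_j)=0$. Those with $\alpha(B_j)>0$ lie in $K$. Let $m_j=\lfloor(1-\delta)n\alpha(B_j)\rfloor$ and $m=\sum_jm_j$. Set
\[
\alpha_n=\frac1n\sum_{i\le m}\delta_{x_i},\qquad\eta_n=\frac1n\sum_{i>m}\delta_{x_i}.
\]
Let $E$ be the event that $x_1,\dots,x_m\in K$, $d(\alpha_n,\alpha)\le3\delta$ and $d(\eta_n,\eta)\le4\delta$.

There is an open neighborhood $G$ of $\mu$ whose elements are within distance $\delta$ of $\mu$ and give mass at least $(1-\delta)\mu(B_j)$ to each $B_j$. If $\mu_n\in G$, we can select $m_j$ particles in each $B_j$. After relabelling the selected particles $1,\dots,m$, the event $E$ holds. By exchangeability,
\begin{equation}\label{s1}
\PP(\mu_n\in G)\le2^n\,\PP(E).
\end{equation}

\medskip\noindent\textbf{Second step: moving the particles.}
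The density \eqref{gask} is the product of a function of $x_{m+1},\dots,x_n$ and of $e^{-n^2h_n}$, where
\[
h_n=\frac1{n^2}\sum_{i<j\le m}k(x_i,x_j)+k(\alpha_n,\eta_n)+\int W_n\,d\alpha_n .
\]
Fix $x_{m+1},\dots,x_n$ with $d(\eta_n,\eta)\le4\delta$. The following estimates are uniform in these points.

With $k_M=k\wedge M$, we have
\[
h_n\ge\frac12k_M(\alpha_n,\alpha_n)-\frac Mn+k_M(\alpha_n,\eta_n)+\int W_n\,d\alpha_n.
\]
Choose $M$, independently of $\delta$, such that $\frac12k_M(\alpha,\alpha)+k_M(\alpha,\eta)+\int W\,d\alpha>t$. By continuity and (H3), we get $h_n\ge t$ on $E$. Hence
\begin{equation}\label{s2}
\int1_E\,e^{-n^2h_n}\,dx_1\cdots dx_m\le|K|^me^{-n^2t}.
\end{equation}

Now let $\QQ$ be the law under which $x_1,\dots,x_m$ are independent with law $\alpha'/a$. Under $\QQ$, $\alpha_n\to(1-\delta)\alpha'$ in probability, so $\QQ(\mu_n\in F)\to1$. Since $U^{\alpha'}$ is continuous on $\Xb$,
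\[
\EE_\QQ h_n\le\frac12k(\alpha',\alpha')+\int U^{\alpha'}d\eta_n+\frac m{an}\int W_n\,d\alpha'\le e_\eta(\alpha')+\varepsilon .
\]
Moreover, under $\QQ$, $h_n$ is bounded from below uniformly in $n$. Thus $\EE_\QQ[h_n\mid\mu_n\in F]\le e_\eta(\alpha')+2\varepsilon$. Let $C\ge1$ bound the density of $\alpha'/a$. Jensen's inequality gives
\begin{equation}\label{s3}
\int1_{\mu_n\in F}\,e^{-n^2h_n}\,dx_1\cdots dx_m\ge\tfrac12C^{-n}e^{-n^2(e_\eta(\alpha')+2\varepsilon)}.
\end{equation}
We compare \eqref{s2} with \eqref{s3}, integrate over the other particles and use \eqref{s1}. This yields
\[
\PP(\mu_n\in G)\le e^{n^2(e_\eta(\alpha')+2\varepsilon-t)+O(n)}\,\PP(\mu_n\in F).
\]
Therefore $\inf_FJ+t\le J(\mu)+e_\eta(\alpha')+2\varepsilon$. Let $\varepsilon\to0$ and let $F$ shrink to $\eta+\alpha'$. Lower semi-continuity gives \eqref{claim}.

\medskip\noindent\textbf{Last step: conclusion.}
Suppose that $J(\mu)<\infty$, and let $\alpha$ be a non-zero restriction of $\mu$ to a compact subset of $\Omega$. By \eqref{claim}, $e_\eta(\alpha)<\infty$. Hence $\mu\in\FF$.

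Now let $\mu+\sigma\sim\mu$ with $\sigma\ne0$. Write $\mu=\eta+\alpha$ and $\mu+\sigma=\eta+\alpha'$, where $\alpha$ and $\alpha'$ are the restrictions of these measures to the support of $\sigma$. Apply \eqref{claim} to the regularizations of $\alpha'$. By Lemma \ref{mollify} and lower semi-continuity,
\[
J(\mu+\sigma)+e_\eta(\alpha)\le J(\mu)+e_\eta(\alpha').
\]
By symmetry this is an equality. Expanding $e_\eta(\alpha+\sigma)-e_\eta(\alpha)$ gives \eqref{dlr}.
\end{proof}

\subsection{Identification of the rate function.}

\begin{proof}[Proof of Theorem \ref{LDP}]
A limit rate function $J$ vanishes at some $\nu$, and this zero is unique by Lemma \ref{exchange}. So along the subsequence, $\mu_n\to\nu$ in probability and $\EE\mu_n\to\nu$. By Lemma \ref{surgery}, $\nu\in\FF$. If $\nu+\sigma\sim\nu$ and $0<t\le1$, then
\[
0\le J(\nu+t\sigma)=t\int(U^\nu+W)\,d\sigma+\frac{t^2}2D(\sigma).
\]
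Letting $t\to0$ shows that $\nu$ is an equilibrium measure.

We claim that $J=J_\nu$. If $J(\mu)<\infty$, then $\mu\in\FF$ by Lemma \ref{surgery}, and $\mu|_S=\nu|_S$ by Lemmas \ref{exchange} and \ref{polar}. So it is enough to consider $\mu\in\FF$ with $\mu|_S=\nu|_S$. If $\nu(\Omega)=0$, this forces $\mu=\nu$ and there is nothing to prove. Otherwise, take $\sigma$, $\chi_j$ and $\sigma_j$ from Lemma \ref{truncation}. By \eqref{dlr} and \eqref{frostman},
\[
J(\nu+\sigma_j)=\int\chi_j\zeta_\nu\,d\mu+\frac12D(\sigma_j).
\]
On $\{\zeta_\nu>0\}$ we have $\mu=|\sigma|$, so $\chi_j\uparrow1$ $\mu$-a.e.\ on this set. Monotone convergence and \eqref{markov} give $J(\nu+\sigma_j)\to J_\nu(\mu)$. As $\nu+\sigma_j\to\mu$, lower semi-continuity yields $J(\mu)\le J_\nu(\mu)$.

For the reverse inequality, apply \eqref{dlr} at $\mu-\sigma_j=\nu+(\sigma-\sigma_j)$:
\begin{align*}
J(\mu)&=J(\mu-\sigma_j)+k(\sigma-\sigma_j,\sigma_j)+\int(U^\nu+W)\,d\sigma_j+\frac12D(\sigma_j)\\
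&=J(\mu-\sigma_j)+k(\sigma-\sigma_j,\sigma_j)+J(\nu+\sigma_j).
\end{align*}
The first two terms are non-negative, so $J(\mu)\ge J_\nu(\mu)$. This proves the claim.

Suppose that all the limit points of $(\EE\mu_n)$ agree on $S$. By Lemma \ref{unique}, all the limit rate functions have the same zero $\nu$. Hence they all equal $J_\nu$, and the LDP holds. Almost sure convergence follows from the Borel--Cantelli lemma. Strict convexity holds because, by \eqref{crofton}, $D$ is a positive definite quadratic form where it is finite. Conversely, if the LDP holds, the first paragraph applies to the whole sequence, so $(\EE\mu_n)$ converges.

Finally, let $\Omega=X$. Tightness of $(\EE\mu_n)$ means that no limit point charges $S$. In this case $J_\nu=\infty$ outside $\MM(X)$, whose topology is induced by that of $\MM(\Xb)$. So the LDP holds in $\MM(X)$, with the same compact level sets \cite[Lemma 4.1.5]{dz}. Conversely, by the contraction principle, an LDP in $\MM(X)$ with a good rate function gives an LDP in $\MM(\Xb)$ whose rate function is infinite outside $\MM(X)$. Then $\EE\mu_n\to\nu\in\MM(X)$, and the sequence is tight.
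\end{proof}

\begin{proof}[Proof of Theorem \ref{form}]
Suppose first that $\nu$ has finite energy. By \eqref{crofton}, $D(\mu-\nu)<\infty$ if and only if $\mu$ has finite energy. For such $\mu$ we have $U^\nu\in L^1(\mu)$, so $\int\zeta_\nu\,d\mu<\infty$ if and only if $W\in L^1(\mu)$. Expanding $D(\mu-\nu)$ gives $J_\nu=I+\frac12k(\nu,\nu)-c$. As $\min J_\nu=0$, we conclude that $\inf I$ is finite and $J_\nu=I-\inf I$.

Assume that $\inf I>-\infty$. Let $\lambda$ be the uniform law on a compact interval of $\Omega$, so that $U^\lambda$ is bounded. Let $\alpha\ge0$ have finite energy, mass $a\le1$ and compact support in $\Omega$. From $I(\alpha+(1-a)\lambda)\ge\inf I$ we get
\begin{equation}\label{stable}
\frac12k(\alpha,\alpha)+\int W\,d\alpha\ge-C,
\end{equation}
with $C$ independent of $\alpha$. For $\alpha=\nu|_K$, with $K\subset\Omega$ compact, we also have
\[
k(\alpha,\alpha)+\int W\,d\alpha\le\int(U^\nu+W)\,d\alpha\le|c|.
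\]
Hence $k(\nu|_K,\nu|_K)\le2(C+|c|)$ for all $K$. Since $\nu(S)=0$, the measure $\nu$ has finite energy. This proves the first point.

Assume that $\inf I=-\infty$. By the first paragraph, $\nu$ has infinite energy. By \eqref{crofton}, so has every $\mu$ with $D(\mu-\nu)<\infty$. If $\mu$ has a bounded density and compact support in $\Omega$, Jensen's inequality with respect to $\mu^{\otimes n}$ gives $\liminf n^{-2}\log Z_n\ge-I(\mu)$. The infimum of $I$ over such measures is $\inf I$: restrict a measure to a large compact subset of $\Omega$, normalize it, and apply Lemma \ref{mollify} with $\eta=0$. So $n^{-2}\log Z_n\to+\infty$.
\end{proof}

\section{Proof of the corollaries and of the propositions.}\label{others}

\begin{proof}[Proof of Proposition \ref{criterion}]
Fix $\varepsilon$, with the corresponding $O$ and $C$. Let $O'\subset O$ be a connected open neighborhood of $z$ on which each $\theta_r$ stays within $\pi/4$ of $\theta_r(z)$. The set $O'\setminus\{z\}$ has at most two components. If $y$ lies between $z$ and $x$ in one of them, then $k(x,y)\ge k(x,z)$, because the $g_r$ are monotone.

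Call a particle of $O'\setminus\{z\}$ \emph{crowded} if at least $2\varepsilon n$ particles lie between it and $z$. Almost surely, at most $4\varepsilon n+2$ particles of $O'$ are not crowded.

Given the other particles, $x_1$ has a density proportional to $\exp(-nW_n(x)-\sum_{j\ge2}k(x,x_j))$. Let $\lambda$ be the uniform law on a fixed compact interval $K\subset\Omega$. By Jensen's inequality, the integral of this function is at least
\[
|K|\exp\big(-n\sup_KW_n-n\sup U^\lambda\big)\ge e^{-C'n},
\]
where $C'$ does not depend on $O'$ or on the other particles. Hence
\begin{align*}
\PP(x_1\text{ is crowded})&\le e^{C'n}\int_{O'\cap X}e^{-nW_n(x)-2\varepsilon nk(x,z)}\,dx\\
&\le\exp\Big(n\big(C+C'-\varepsilon\inf_{O'}k(\cdot,z)\big)\Big).
\end{align*}
This tends to $0$ if $O'$ is small enough. Then $\limsup\EE\mu_n(O')\le4\varepsilon$, so every limit point gives mass at most $4\varepsilon$ to $z$.
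\end{proof}

\begin{proof}[Proof of Corollary \ref{main}]
Assumptions (H1)--(H3) hold with $V_n=V-\frac{b-1}n\log x$, so the first part follows from Theorem \ref{LDP}. We have
\begin{equation}\label{weight}
e^{-nW_n(x)}=x^{b-1}\big(\jp x\jp{g(x)}\big)^{n-1}e^{-nV(x)}=\frac{x^{b-1}}{\jp x\jp{g(x)}}\,e^{-nW(x)}.
\end{equation}
Let $M_n$ be the integral of this function on $(0,\infty)$. Then $Z_n<\infty$ if and only if $M_n<\infty$. Indeed, $Z_n\le M_n^n$ because $k\ge0$. Conversely, if $Z_n<\infty$, there are distinct $x_2,\dots,x_n$ for which \eqref{gask} is integrable in $x_1$, and the functions $k(\cdot,x_j)$ are bounded near $0$ and $\infty$.

Put $L(x)=|\log x|+\log\jp{g(x)}$, which tends to infinity at both ends.

Assume (a) at $z$. Near $z$, the term $r=1$ of $k(x,z)$ is at least $|\log x|$. If $g$ is unbounded near $z$, the term $r=2$ equals $\log\jp{g(x)}$. In all cases $k(x,z)\ge L(x)-C$ near $z$. So for each $\varepsilon>0$ we have $W+\varepsilon k(\cdot,z)\ge0$ near $z$. Fix $n_0$ with $M_{n_0}<\infty$. By \eqref{weight}, $nW_n=n_0W_{n_0}+(n-n_0)W$. Therefore
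\[
e^{-n(W_n+\varepsilon k(\cdot,z))}\le e^{-n_0W_{n_0}}\qquad\text{near $z$, for all }n\ge n_0 .
\]
By Proposition \ref{criterion}, no limit point charges $z$.

It remains to show that (b) implies (a). Let $x$ be near $z$ with $W(x)<0$, so that $e^{V(x)}\le\jp x\jp{g(x)}$. Then $h=(x+x^{-1}+e^{V(x)})^{-\kappa}$ satisfies $e^{-CL(x)}\le h\le x/2$. Since $g$ is monotone, $|g(y)|\ge|g(x)|$ on one of the intervals $[x-h,x]$ and $[x,x+h]$. For $y$ in this interval, \eqref{weight} and (b) give
\[
e^{-nW_n(y)}\ge c_ne^{-nW_n(x)}\ge c_ne^{-nW(x)-CL(x)}.
\]
Here $c_n>0$ does not depend on $x$, and $C$ depends neither on $x$ nor on $n$. Integrating in $y$, we find $M_n\ge c_ne^{-nW(x)-2CL(x)}$. Hence $\liminf_{x\to z}W/L\ge-2C/n$ for all large $n$, which proves (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
In both cases $\log\jp{g(x)}=o(|\log x|)$ at $0$, and \eqref{weight} is integrable for all $n$. Condition (b) holds at both ends, so Corollary \ref{main} and Theorem \ref{form} apply. We have to decide whether $I$ is bounded from below.

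Let $t(x)=\log^+(1/x)$ and $H(s)=\mu(\{t>s\})$. The term $r=1$ of $k(x,y)$ is at least $t(x)\wedge t(y)$, so $\int_0^\infty H^2\le k(\mu,\mu)$. For $0<\gamma<1/2$, Cauchy--Schwarz gives
\begin{equation}\label{hardedge}
\int t^\gamma\,d\mu=\int_0^\infty\gamma s^{\gamma-1}H(s)\,ds\le1+C_\gamma\,k(\mu,\mu)^{1/2}.
\end{equation}
In the second example, $W\ge-C(1+t^\gamma)$. For $g=\log$ the same bound holds with $\gamma=1/4$. So $\inf I>-\infty$ when $g=\log$ or $\gamma<1/2$.

Let $g=\log$. The proof of \eqref{hardedge} only uses the term $r=1$ of $k$. It shows that $\log\jp{\log x}$ is $\mu$-integrable when $\int x\,d\mu$ and $\mathcal E(\mu)$ are finite. These two conditions are also necessary for $I(\mu)<\infty$. This gives the stated formula for $I$. The minimizer does not depend on $b$. For $b=1$ it is the limit of $\mu_n$, which is the Dykema--Haagerup distribution by \cite{dykema,cheliotis}.

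Now let $1/2\le\gamma<1$ in the second example. Near $0$, the function $1/|g|$ is bounded by $1$ and its derivative is at least $1$. Hence $|\sin(\theta_r(x)-\theta_r(y))|\ge|x-y|/2$ near $0$, for $r=1,2$. So there is $t_0\ge1$ such that, for $t,t'\ge t_0$,
\[
k(e^{-t},e^{-t'})\le C+2(t\wedge t')+2\log^+\frac1{|t-t'|},\qquad W(e^{-t})\le1-\sqrt t .
\]
Let $\alpha_T$ be the image of $\frac18t^{-3/2}1_{[t_0,T]}(t)\,dt$ under $t\mapsto e^{-t}$. It has mass at most $1/4$, and $\alpha_T(\{t>s\})\le\frac14s^{-1/2}$. Therefore
\[
\frac12k(\alpha_T,\alpha_T)+\int W\,d\alpha_T\le C+\frac1{16}\log T-\frac18\log T\xrightarrow[T\to\infty]{}-\infty .
\]
So \eqref{stable} fails, and $\inf I=-\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
1. We specify the potential through $W$. Take disjoint compact intervals $K_j\subset(0,\infty)$ which tend to $0$ for odd $j$ and to $\infty$ for even $j$. In the interior of $K_j$, place an affine copy of the middle-third Cantor set. Its natural measure $\lambda_j$ has finite energy by \eqref{local}.

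Start from $W^0(x)=x$ and $n_0=1$, and let $I_j$ denote the functional associated with $W^j$. Define inductively
\[
d_j=j\big(1+I_{j-1}(\lambda_j)-\inf I_{j-1}\big),\qquad W^j=W^{j-1}-d_j\psi_j .
\]
Here $\psi_j$ is continuous with values in $[0,1]$, is supported in $K_j$, and equals $1$ on the Cantor set. We choose its support of so small Lebesgue measure that, for every $n\le n_{j-1}$, passing from $W^{j-1}$ to $W^j$ multiplies $Z_n$ by at most $1+2^{-j}$. This is possible by dominated convergence, since $d_j$ does not depend on $\psi_j$.

The function $W^j$ is bounded from below. By Corollary \ref{main} and Theorem \ref{form}, the corresponding $\EE\mu_n$ converges to the minimizer $\nu_j$ of $I_j$, which has no atom. Moreover,
\[
\inf I_{j-1}-d_j\nu_j(K_j)\le I_j(\nu_j)\le I_j(\lambda_j)=I_{j-1}(\lambda_j)-d_j,
\]
so $\nu_j(K_j)>1-1/j$. We complete the induction by choosing $n_j>n_{j-1}$ such that $\EE\mu_{n_j}(K_j)>1-1/j$ for $W^j$.

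The limit $W=\lim_jW^j$ is continuous on $(0,\infty)$, and all its partition functions are finite by monotone convergence. For $n=n_j$, its density is at least $\prod_{i>j}(1+2^{-i})^{-1}$ times the density for $W^j$. Hence $\EE\mu_{n_j}(K_j)\to1$, which proves the first point.

\medskip
2. Let $\lambda$ be the uniform law on a compact interval $K\subset\Omega$. Let $\zeta:\Xb\to[0,1]$ be continuous, equal to $0$ on $K$ and to $1$ on $S$. Put $\zeta_j=\zeta\cdot\min(1,j\operatorname{dist}(\cdot,S))$. For $\xi=\zeta$ or $\xi=\zeta_j$, consider \eqref{gask} with
\[
e^{-nW_n(x)}=\jp x^{-2}e^{-n(\xi(x)-U^\lambda(x))}.
\]
Theorem \ref{LDP} and Proposition \ref{criterion} apply to this ensemble with the exceptional set $\Xb\setminus X$, and $\lambda$ is an equilibrium measure. So the LDP holds and $\mu_n\to\lambda$. Let $\mu$ be a probability measure of finite energy on $S$, and let $t=\frac12D(\mu-\lambda)$. The rate at $\mu$ is $t+1$ for $\xi=\zeta$, and it is $t$ for $\xi=\zeta_j$.

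Now use $\xi=\zeta$ for odd $n$ and $\xi=\zeta_{j(n)}$ for even $n$. We let $j(n)\to\infty$ so slowly that, for large even $n$ and $j=j(n)$,
\[
\PP\big(d(\mu_n,\lambda)<1/j\big)\ge1-1/j,\qquad\PP\big(d(\mu_n,\mu)<1/j\big)\ge e^{-n^2(t+1/2)}.
\]
On a compact subset of $\Omega$ we have $\zeta_j=\zeta$ for large $j$, so (H3) holds. Also $\mu_n\to\lambda$ in probability. A rate function for the whole sequence would equal $t+1$ at $\mu$ because of the odd terms. It would be at most $t+1/2$ at $\mu$ because of the even terms. So there is no LDP.
\end{proof}

\section{Perspectives.}

The order of the real line is essential in Lemmas \ref{truncation} and \ref{exchange}. We do not know whether Theorem \ref{LDP} has an analogue for non-monotone functions $g_r$, or for Coulomb gases in the plane.

Conditions (a) and (b) of Corollary \ref{main} are only sufficient for tightness. For an arbitrary continuous $V$, we have not characterized tightness directly in terms of $V$ and $g$. Proposition \ref{sharp} shows that such a characterization must take narrow and deep wells of $V$ into account.

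When $\inf I=-\infty$, we have proved that $\log Z_n$ grows faster than $n^2$. It would be interesting to find its order of growth in the second example of Corollary \ref{examples}, especially at the threshold $\gamma=1/2$.

\end{document}
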